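# Strictly-complete tomography with local bases: a quadratic law in the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many local bases are needed for tomography of $n$-qubit states of rank at most $r$ when no state may be left out. A local basis is a tensor product of single-qubit orthonormal bases. The bases are fixed in advance, and their outcome probabilities are taken as known. We prove that, for every $\epsilon>0$, $n^{C_\epsilon}r^{2+\epsilon}$ local bases suffice to identify every state of rank at most $r$ among all states. That many independent random local bases almost surely distinguish all states of rank at most $r$ from one another, and adding simple truncations of them makes the measurement strictly-complete. The exponent $2$ is optimal. When $r$ is superpolynomial and subexponential in $n$, the minimal number of local bases is $r^{2+o(1)}$, for completeness and strict-completeness alike. The main tool is an isolation theorem for the zero patterns of low-rank matrices. Our results count measurement settings and do not bound the number of copies of the state.

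## I. Introduction

The simplest way to measure a register of $n$ qubits is to rotate each qubit separately and then read all of them out. We call such a setting a *local basis*. Quantum-state tomography (QST) of an arbitrary state in dimension $d=2^n$ requires $3^n$ local bases. Experiments usually aim at states of small rank $r$, so it is natural to ask how far this prior information reduces the number of settings.

There are two versions of the question [1–4]. A *rank-$r$ complete* measurement distinguishes the states of rank at most $r$ from one another. A *rank-$r$ strictly-complete* measurement distinguishes each of them from every other state, which allows reconstruction by convex optimization. Few bases are needed if they may be entangled: $4r$ generic bases are rank-$r$ complete [5], and five suitable bases are rank-1 strictly-complete [6].

Much less is known about local bases. Kech and Wolf showed that $4r(d-r)-1$ generic product observables are rank-$r$ complete [5]. Compressed sensing gives strict-completeness with $O(rd\log^6 d)$ Pauli observables [7,8]. Both results spend one setting per observable. There are also results for two and three qubits [9,10], and economical schemes that reconstruct [11,12] or certify [13,14] most pure states. To our knowledge, every published guarantee that covers all states of a given rank uses exponentially many local bases.

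Baldwin, Deutsch, and Kalev [1] gave numerical evidence that far fewer are needed. For three to six qubits, they recovered randomly drawn states of rank 1, 2 and 3 from 6, 9–10 and 12–15 random local bases, respectively. They proposed that $O(rd)$ outcomes, that is, $O(r)$ random bases, give strict-completeness up to a failure set. The usual proof for generic measurements is of little help here. It counts the parameters of the measurement against those of the state, and a local basis has only $2n$ parameters.

This article determines the dependence on the rank when no failure set is allowed. (i) We show that $n^{C_\epsilon}r^{2+\epsilon}$ local bases are enough for strict-completeness, at every rank. The number of settings is thus polynomial in $n$ and $r$ jointly. (ii) We show that $r^{2-o(1)}$ local bases are necessary when $r$ grows subexponentially in $n$, even for the weaker notion of completeness. Giving up entangled measurements therefore changes the cost from linear to quadratic in the rank.

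Section II fixes the definitions, and Sec. III states the results. Section IV constructs the measurements, and Sec. V constructs states that too few local bases fail to distinguish. We conclude in Sec. VI. The isolation theorem used in the construction is proved in Appendix A.

## II. Informational completeness with local bases

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. For scalars $a_j$, or operators $a_j$ acting on qubit $j$, we write $a^S=\prod_{j\in S}a_j$ for $S\subseteq[n]$. We write $Z=\mathrm{diag}(1,-1)$.

A local basis is the joint eigenbasis of a tuple $v=(v_1,\dots,v_n)$ of nonzero traceless Hermitian single-qubit operators. It is *Haar-random* if its $n$ single-qubit bases are independent and Haar distributed. Its $d$ projectors span the same space as the $d$ operators $v^S$.

For a list $\mathcal E$ of local bases, let $\mathcal M_{\mathcal E}[X]$ be the vector of diagonal elements of $X$ in all of these bases. A matrix $\Delta$ lies in the kernel of $\mathcal M_{\mathcal E}$ exactly when

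$$\mathrm{Tr}(\Delta\, v^S)=0\qquad\text{for all } v\in\mathcal E \text{ and } S\subseteq[n]. \tag{1}$$

**Definition 1:** The list $\mathcal E$ is *rank-$r$ complete* if $\mathcal M_{\mathcal E}[X_1]\ne\mathcal M_{\mathcal E}[X_2]$ for all distinct positive semidefinite (PSD) matrices $X_1,X_2$ of rank at most $r$. It is *rank-$r$ strictly-complete* if the same holds with no restriction on the rank of $X_2$.

Unlike the definitions in Ref. [1], these admit no failure set. Let $m_{\rm c}(n,r)\le m_{\rm s}(n,r)$ be the least numbers of local bases with the two properties.

Let $\nu_+(\Delta)$ and $\nu_-(\Delta)$ count the positive and negative eigenvalues of a Hermitian matrix. We use the criteria of Carmeli *et al.* [4]:

- $\mathcal E$ is rank-$r$ complete if and only if every nonzero Hermitian $\Delta$ in the kernel has $\max(\nu_+,\nu_-)>r$.
- $\mathcal E$ is rank-$r$ strictly-complete if and only if every such $\Delta$ has $\min(\nu_+,\nu_-)>r$.

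**Definition 2:** For $0\le j\le n$, the *$j$th truncation* of a local basis keeps its first $j$ single-qubit bases and uses the computational basis on the remaining qubits.

The $n$th truncation is the basis itself, and the $0$th is the computational basis. A list of $m$ bases has at most $nm+1$ distinct truncations.

## III. The power and the limits of local bases

**Theorem 1 (sufficiency):** Let $n\ge2$ and $r\ge1$. Draw

$$m\ \ge\ 4r^2\exp\!\Big(107\sqrt{\ln n\,\ln(2nr)}\Big)$$

independent Haar-random local bases. With probability one,

(a) these $m$ bases are rank-$r$ complete, and

(b) their truncations, at most $nm+1$ local bases, are rank-$r$ strictly-complete.

**Theorem 2 (necessity):** For $1\le r<2^n$ we have $m_{\rm c}(n,r)\ge\max(n+1,r)$. For $2\le r<2^n$ we also have

$$m_{\rm c}(n,r)\ \ge\ \frac{r^{2-\eta}}{144},\qquad \eta=\frac{\ln 9}{\ln(n/\log_2 r)} .$$

The constant $107$ has not been optimized. Theorem 1 describes scaling, and it does not improve on $3^n$ for small registers. Together, the two theorems fix the exponent of the rank.

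**Corollary 1 (quadratic law):** For every $\epsilon>0$ there is a constant $C_\epsilon$ such that

$$m_{\rm s}(n,r)\le n^{C_\epsilon}r^{2+\epsilon}\qquad\text{for all } n\ge2,\ r\ge1 .$$

If $n\to\infty$ with $\ln r/\ln n\to\infty$ and $(\ln r)/n\to0$, then

$$m_{\rm c}(n,r)=r^{2+o(1)}\qquad\text{and}\qquad m_{\rm s}(n,r)=r^{2+o(1)} .$$

In particular, no upper bound of the form $n^Cr^{2-\epsilon}$ holds for all $n$ and $r$.

*Proof:* The inequality of arithmetic and geometric means gives

$$107\sqrt{\ln n\,\ln(2nr)}\ \le\ \epsilon\ln(2nr)+\frac{107^2}{4\epsilon}\ln n .$$

The first claim now follows from Theorem 1. In the stated limit, every fixed power of $n$ is $r^{o(1)}$, and $\eta\to0$ in Theorem 2. $\square$

Since there is no failure set, the robustness argument of Refs. [1,15] applies to all bounded-rank states at once.

**Corollary 2 (robustness):** Let $\mathcal E$ be a strictly-complete list from Theorem 1(b), and fix any norms. There is a finite constant $C_{\mathcal E}$ with the following property. If a state $\rho$ of rank at most $r$ and a PSD matrix $X$ both reproduce a data vector to within $\delta$, then $\|X-\rho\|\le C_{\mathcal E}\delta$.

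*Proof:* The Hermitian matrices of unit norm with $\nu_-\le r$ form a compact set that avoids the kernel. Hence $\|\mathcal M_{\mathcal E}[\cdot]\|$ has a minimum $\kappa>0$ on that set. Since $\nu_-(X-\rho)\le r$, we get $\kappa\|X-\rho\|\le2\delta$. $\square$

We give no estimate of $C_{\mathcal E}$. It should not be expected to be small, because nonadaptive single-qubit measurements need exponentially many copies even to certify some pure states [16].

The upper bound also applies to process tomography. An $n$-qubit channel with at most $r$ Kraus operators has a Choi matrix of rank at most $r$ on $2n$ qubits. The diagonal of this matrix in a local basis consists of the transition probabilities from a local input basis to a local output basis. Thus $(2n)^{C_\epsilon}r^{2+\epsilon}$ such pairs of bases identify every channel of this kind among all channels.

## IV. Building strictly-complete measurements from local bases

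We first reduce Theorem 1(a) to finding a single example, which need not be physical. We then attach a family of subsets of $[n]$ to every low-rank matrix and use these families to build the example. Positivity enters only in the last step.

### A. Complex settings

A *complex setting* is a tuple $v=(v_1,\dots,v_n)$ of traceless complex $2\times2$ matrices. A list of complex settings *detects rank $k$* if no nonzero complex matrix $\Delta$ of rank at most $k$ satisfies Eq. (1).

**Lemma 1:** If some list of $m$ complex settings detects rank $k$, then $m$ independent Haar-random local bases do so with probability one.

*Proof:* Identify a list with its Pauli coefficients in $\mathbb C^{3nm}$. Equation (1) and the condition $\operatorname{rank}\Delta\le k$ define a Zariski-closed subset of $\mathbb P^{d^2-1}\times\mathbb C^{3nm}$. By the main theorem of elimination theory [17], its projection to $\mathbb C^{3nm}$ is Zariski closed.

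This projection is the set of lists that fail to detect rank $k$. By hypothesis it is a proper subset, so some nonzero polynomial vanishes on it. The real zeros of that polynomial have Lebesgue measure zero. Finally, independent real standard Gaussian Pauli coefficients produce Haar-random local bases. $\square$

### B. The zero pattern of a low-rank matrix

Let $\tau$ be a variable, and put

$$V_j=\begin{pmatrix}0&\tau-j\\1&0\end{pmatrix}$$

on qubit $j$. Then $V_j^2=(\tau-j)\mathbb 1$ and $Z_jV_j=-V_jZ_j$. The $4^n$ products $V^TZ^J$ form a basis of the $d\times d$ matrices over the field $\mathbb C(\tau)$, and all of them except the identity are traceless. Every complex matrix therefore has an expansion

$$\Delta=\sum_{J,T\subseteq[n]}c_{J,T}\,V^TZ^J,\qquad c_{J,T}\in\mathbb C(\tau),$$

whose coefficients satisfy

$$\mathrm{Tr}(\Delta\,Z^JV^T)=d\,g_T\,c_{J,T},\qquad g_T=\prod_{j\in T}(\tau-j). \tag{2}$$

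Define

$$\mathcal J(\Delta)=\{J:\ c_{J,T}\ne0\text{ for some }T\}.$$

This family is nonempty when $\Delta\ne0$.

**Definition 3:** A family $\mathcal J$ of subsets of $[n]$ has *pattern rank at most $k$* if, over some field, there is a matrix $R$ of rank at most $k$, indexed by the subsets of $[n]$, such that

$$R_{A,B}\ne0\iff A\triangle B\in\mathcal J .$$

Here $\triangle$ denotes the symmetric difference.

**Lemma 2:** If $\operatorname{rank}\Delta\le k$, then $\mathcal J(\Delta)$ has pattern rank at most $k$.

*Proof:* Adjoin the square roots $p_j=\sqrt{\tau-j}$ to $\mathbb C(\tau)$. The products $p^T$ are linearly independent over $\mathbb C(\tau)$. Indeed, analytic continuation around $\tau=j$ changes the sign of $p_j$ alone. A linear relation therefore survives all sign changes, and averaging with signs isolates each of its terms.

The vectors $e_A=Z^A\bigotimes_j(p_j,1)^{\mathsf T}$ form a basis over the enlarged field, and

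$$Z^Je_B=e_{B\triangle J},\qquad V^Te_A=(-1)^{|A\cap T|}p^Te_A .$$

The matrix of $\Delta$ in this basis is

$$R_{A,B}=\sum_T(-1)^{|A\cap T|}\,c_{A\triangle B,\,T}\;p^T .$$

It has the same rank as $\Delta$. By the independence of the $p^T$, the entry $R_{A,B}$ is nonzero exactly when $A\triangle B\in\mathcal J(\Delta)$. $\square$

The matrix $R$ is an instance of the Dickson matrices used by Augot, Couvreur, Lavauzelle, and Neri for rank-metric codes over Galois extensions [18]. We need only its zero pattern.

Give each $j\in[n]$ a positive weight $\omega_j$, and write $\omega(J)=\sum_{j\in J}\omega_j$. The *lightest* members of a family are those of minimal weight. The next proposition is our main technical result.

**Proposition 1 (isolation):** Let $n\ge2$, $k\ge1$ and $u=\sqrt{\ln n\,\ln(nk)}$. There are positive integers $\omega_1,\dots,\omega_n\le ke^{78u}$ and $K\le ke^{25u}$ with the following property. For every nonempty family $\mathcal J$ of pattern rank at most $k$, the family $\mathcal F$ of its lightest members satisfies

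$$\sum_{J\in\mathcal F}2^{|J|}\le K .$$

The proof is in Appendix A. Isolation by random weights is due to Mulmuley, Vazirani, and Vazirani [19], who treat one family at a time. Weights that serve a whole class of low-rank objects appear in polynomial identity testing, for example the quasipolynomially large weights of Agrawal *et al.* [20]. Proposition 1 gives up uniqueness of the lightest member. In return, a single assignment with weights nearly linear in $k$ serves all families at once.

### C. Detecting every low-rank matrix

*Proof of Theorem 1(a):* Put $k=2r$, and take $\omega$ and $K$ from Proposition 1. Consider the complex settings

$$v_j=V_j+z^{\omega_j}Z_j(\alpha_j\mathbb 1+\beta_jV_j),\qquad j\in[n], \tag{3}$$

with parameters $\tau$, $z$, $\alpha$ and $\beta$. Expanding $v^S$ and using Eq. (2) gives

$$\mathrm{Tr}(\Delta v^S)=d\sum_{E\subseteq J\subseteq S}z^{\omega(J)}\,\alpha^{J\setminus E}\beta^E\,g_T\,c_{J,T},\qquad T=(S\setminus J)\cup E . \tag{4}$$

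Distinct pairs $(J,E)$ give distinct monomials in $\alpha$ and $\beta$.

Let $\Delta\ne0$ have rank at most $k$. Let $\mathcal F$ consist of the lightest members of $\mathcal J(\Delta)$, and let $w$ be their weight. Choose $J_0\in\mathcal F$ and $T_0$ with $c_{J_0,T_0}\ne0$, and take $S=J_0\cup T_0$.

The coefficient of $z^w$ in Eq. (4) is a polynomial $P(\alpha,\beta)$ over $\mathbb C(\tau)$. It is nonzero, because the pair $J=J_0$, $E=J_0\cap T_0$ has $T=T_0$. Only sets $J\in\mathcal F$ contribute to $P$, and each contributes at most $2^{|J|}$ monomials. By Lemma 2 and Proposition 1, $P$ has at most $K$ monomials.

We now use the substitution of Ben-Or and Tiwari [21]. Set the $2n$ variables $\alpha_j,\beta_j$ equal to the $\ell$th powers of the first $2n$ primes. The monomials of $P$ become $\ell$th powers of distinct positive integers. Since Vandermonde matrices are invertible, $P$ takes a nonzero value for some $\ell\in\{0,\dots,K-1\}$.

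For this $\ell$, $\mathrm{Tr}(\Delta v^S)$ is a nonzero polynomial in $\tau$ and $z$. By Eq. (3), its degree is at most $n$ in $\tau$ and at most $\omega([n])$ in $z$. It is therefore nonzero at some point of $\{0,\dots,n\}\times\{0,\dots,\omega([n])\}$.

The ranges of $\ell$, $\tau$ and $z$ do not depend on $\Delta$, so the corresponding settings form a list that detects rank $k$. Since $n+1\le n^2\le e^{2u}$, its length is

$$K\,(n+1)\,\big(1+\omega([n])\big)\ \le\ ke^{25u}\cdot e^{2u}\cdot ke^{80u}=k^2e^{107u}\le m .$$

Pad the list to length $m$. By Lemma 1, the $m$ random local bases detect rank $2r$ with probability one. A difference of two matrices of rank at most $r$ has rank at most $2r$, so these bases are rank-$r$ complete. $\square$

### D. From completeness to strict-completeness

*Proof of Theorem 1(b):* Assume that the $m$ bases detect rank $2r$. Let $\Delta$ be a Hermitian matrix in the kernel of all their truncations, with $\min(\nu_+,\nu_-)\le r$. After changing its sign, we may assume $\nu_-(\Delta)\le r$. We must show that $\Delta=0$.

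For $y\in\{0,1\}^{n-j}$, consider the principal submatrix

$$\Delta_y=(\mathbb 1\otimes\langle y|)\,\Delta\,(\mathbb 1\otimes|y\rangle),$$

which acts on the first $j$ qubits. We show by induction on $j$ that all these submatrices vanish. For $j=0$ they are the diagonal elements, which the computational basis measures.

Suppose that they vanish at level $j-1$. At level $j$, partitioning according to qubit $j$ gives

$$\Delta_y=\begin{pmatrix}0&C^\dagger\\C&0\end{pmatrix}.$$

The spectrum of this matrix is symmetric about zero. Since it is a principal submatrix, $\nu_-(\Delta_y)\le\nu_-(\Delta)\le r$. Hence $\operatorname{rank}\Delta_y\le2r$.

The $j$th truncations give $\mathrm{Tr}(\Delta_yv^S)=0$ for every original basis $v$ and every $S\subseteq[j]$. It follows that $\Delta_y\otimes|y\rangle\langle y|$ satisfies Eq. (1) for the original bases. Its rank is at most $2r$, so it is zero. This completes the induction, and $j=n$ gives $\Delta=0$. $\square$

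## V. States that few local bases cannot distinguish

A local basis imposes only one linear condition on an operator that is traceless on every qubit. We exhibit a large space of such operators, all of low rank. Write $\binom q{\le a}=\sum_{i\le a}\binom qi$.

**Proposition 2:** Let $0\le q<n$ and $a\ge0$ be integers. If $r\ge2\binom q{\le a}$, then $m_{\rm c}(n,r)\ge\binom q{\le2a+1}$.

*Proof:* Let $\sigma=|0\rangle\langle1|$, and consider

$$\Gamma=\sum_{S\subseteq[q],\ |S|\le2a+1}\gamma_S\,Z^S\sigma^{[n]\setminus S},\qquad\gamma_S\in\mathbb C .$$

The operators in this sum are linearly independent, and all their single-qubit factors are traceless. Thus $\mathrm{Tr}(\Gamma v^T)=0$ automatically for $T\ne[n]$. With fewer than $\binom q{\le2a+1}$ bases, some $\Gamma\ne0$ also satisfies the remaining equations.

The Hermitian matrix $\Delta=\Gamma+\Gamma^\dagger$ then lies in the kernel. It is nonzero, because on the last qubit $\Gamma$ has the factor $\sigma$ and $\Gamma^\dagger$ has the factor $\sigma^\dagger$.

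Label the computational basis vectors by subsets of $[n]$, and write $\bar y=[n]\setminus y$. The element $\langle x|Z^S\sigma^{[n]\setminus S}|y\rangle$ vanishes unless $S$ is the disjoint union of $x$ and $\bar y$. Since $|S|\le2a+1$, one of $x$ and $\bar y$ then belongs to

$$\mathcal X=\{A\subseteq[q]:|A|\le a\}.$$

Delete from $\Delta$ the rows and columns labeled by members of $\mathcal X$ or by their complements. What remains is the zero matrix. The quadratic form of $\Delta$ therefore vanishes on a subspace of codimension at most $2|\mathcal X|\le r$. Hence $\nu_\pm(\Delta)\le r$, and the bases are not rank-$r$ complete. $\square$

*Proof of Theorem 2:* Suppose first that $m\le n$ bases are given. For $j\le m$, let $\{e_j,f_j\}$ be the single-qubit basis that the $j$th of them uses on qubit $j$. For $j>m$, take any orthonormal pair. The two orthogonal states $(\bigotimes_je_j\pm\bigotimes_jf_j)/\sqrt2$ have the same probabilities in all $m$ bases. Thus $m_{\rm c}\ge n+1$.

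Next, the PSD matrices of rank $r$ form a manifold of dimension $r(2d-r)\ge rd$. A continuous injection of this manifold into $\mathbb R^{md}$ requires $m\ge r$.

Now let $2\le r<2^n$. Take the least $a$ with $2\binom n{\le a}>r$, so that $a\ge1$. Take the largest $q\ge0$ with $2\binom q{\le a}\le r$, so that $q<n$. Pascal's rule gives

$$r<2\binom{q+1}{\le a}\le4\binom q{\le a}.$$

A set of size at most $2a$ is the union of at most $9^a$ ordered pairs of sets. Proposition 2 therefore gives

$$m_{\rm c}\ \ge\ \binom q{\le2a}\ \ge\ 9^{-a}\binom q{\le a}^{2}\ >\ \frac{r^2}{144\cdot9^{\,b}},\qquad b=a-1 .$$

If $b=0$, we are done. Otherwise, the minimality of $a$ gives $r\ge\binom n{\le b}\ge\max\{2^b,(n/b)^b\}$. Hence $b\le\log_2r$, and then $b\ln(n/\log_2r)\le\ln r$. This says that $9^b\le r^\eta$. $\square$

## VI. Summary and Conclusions

Every $n$-qubit state of rank at most $r$ can be identified among all states by one fixed list of local bases, of length polynomial in $n$ and $r$. Random local bases and their truncations form such a list almost surely. For ranks that are superpolynomial and subexponential in $n$, the shortest list has length $r^{2+o(1)}$, and asking only for rank-$r$ completeness does not change the exponent.

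The lower bound does not contradict the numerical results of Ref. [1], which concern randomly drawn states and allow a failure set. It shows that, for local bases, a linear dependence on the rank cannot extend to all states.

Three questions are not settled here. We have not determined the optimal power of $n$. Our bounds do not match when $r=2^{cn}$ with $c$ fixed. Finally, we do not know whether polynomially many independent random local bases are strictly-complete without their truncations.

## Appendix A: Proof of Proposition 1

The proof compares two estimates. Low pattern rank forces a typical half of a lightest set to have many completions, unless there are few lightest sets (Lemma 3). Suitable weights force a typical half to have few completions (Lemmas 4 and 5).

For a family $\mathcal H$, let $\deg A$ be the number of members that contain $A$. When $\deg A>0$, the *link* of $A$ is

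$$\mathcal H_A=\{J\setminus A:\ A\subseteq J\in\mathcal H\}.$$

A *split* of $\mathcal H$ is an ordered pair $(A,B)$ of disjoint sets with $A\cup B\in\mathcal H$. Each set $A$ is the first component of exactly $\deg A$ splits.

### 1. A rank inequality

The following argument is a version, allowing ties, of the leading-monomial bounds used in identity testing [22].

**Lemma 3:** Let $\mathcal J$ be nonempty with pattern rank at most $k$. Let $\mathcal F$ consist of its lightest members for some positive weights, and let $\mathcal H=\mathcal F_D$ be any link. With degrees taken in $\mathcal H$,

$$\sum_{\text{splits }(A,B)\text{ of }\mathcal H}\frac1{\deg A\,\deg B}\ \le\ k .$$

*Proof:* Let $w$ be the minimal weight in $\mathcal J$. In the matrix $R$ of Definition 3, keep the rows $D\cup A$ and the columns $B$, where $A$ and $B$ have positive degree. These sets $A,B$ are disjoint from $D$, so the entry at $(A,B)$ is nonzero exactly when $D\cup(A\triangle B)\in\mathcal J$.

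The set $D\cup(A\triangle B)$ has weight at most $\omega(D)+\omega(A)+\omega(B)$, with equality only when $A$ and $B$ are disjoint. If this sum is less than $w$, the entry vanishes. If it equals $w$, the entry is nonzero exactly when $(A,B)$ is a split.

Order the rows by increasing $\omega(A)$, breaking ties by increasing $\deg A$. Let $f(B)$ be the first nonzero row of column $B$. Then $f(B)$ has the least degree among the $\deg B$ sets that form a split with $B$.

Columns with distinct first nonzero rows are linearly independent, so $f$ takes at most $k$ values. Each value $A$ is taken at most $\deg A$ times. Therefore

$$k\ \ge\ \sum_B\frac1{\deg f(B)}\ \ge\ \sum_B\frac1{\deg B}\sum_{A:\,(A,B)\text{ a split}}\frac1{\deg A}.\qquad\square$$

### 2. Choice of the weights

A *product measure* $\pi$ on the subsets of $[n]$ includes each element $j$ independently, with some probability $\pi_j\in[0,1]$. Call a family *$N$-likely* if there is one product measure that gives each of its members probability at least $1/N$.

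We use the Rado–Horn theorem [23]: a finite list of vectors can be partitioned into $t$ linearly independent lists if every sublist $T$ satisfies $|T|\le t\operatorname{rank}T$.

**Lemma 4:** Let $N\ge1$, let $t\ge2$ be an integer, and put $W=\lceil3N(2n^2)^t\rceil$. There are integers $\omega_j\in(nW,(n+1)W]$ such that

(i) sets of equal weight have equal size, and

(ii) every $N$-likely family of sets of equal weight has at most $N^{1/t}$ members.

*Proof:* Choose the $\omega_j$ independently and uniformly from this range. Property (i) always holds, since $|J|>|J'|$ implies $\omega(J)>|J|nW\ge|J'|nW+nW\ge\omega(J')$.

Identify sets with their indicator vectors. Call a coordinate *active* for a family if it is not constant on that family.

*Step 1.* We show that, with positive probability, the following holds.

$(*)$ Every $N$-likely family of equal weight and affine dimension $h$ has at least $th$ active coordinates.

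Suppose that $(*)$ fails, so that $1\le h\le n$. Choose $h+1$ affinely independent members of the offending family. They have the same set $E$ of active coordinates as the whole family, and $|E|<th$. Their restrictions to $E$ form a binary matrix with $h+1$ affinely independent rows.

We count the pairs consisting of a set $E$ and such a matrix that can come from an $N$-likely family. This count does not involve the weights. The set $E$ and the column sums $s_j\in\{1,\dots,h\}$ can be chosen in at most $\sum_{i<th}(nh)^i\le n^{2th}$ ways. Given these data, the number of matrices is at most

$$Q=\prod_{j\in E}\binom{h+1}{s_j}\le2^{th(h+1)} .$$

If the data come from an $N$-likely family with measure $\pi$, then also

$$1\ \ge\ Q\prod_{j\in E}\pi_j^{s_j}(1-\pi_j)^{h+1-s_j}\ \ge\ Q\,N^{-(h+1)} .$$

Combining the two bounds gives $Q=Q^{h/(h+1)}Q^{1/(h+1)}\le N^h2^{th}$. The total count is therefore at most $[N(2n^2)^t]^h\le(W/3)^h$.

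For each matrix, equality of the row weights consists of $h$ independent linear equations in the $\omega_j$. These hold with probability at most $W^{-h}$. Hence $(*)$ fails with probability at most $\sum_{h\ge1}3^{-h}=1/2$. Fix weights that satisfy $(*)$.

*Step 2.* Let $Y$ be a random member, with any distribution, of an $N$-likely family of equal weight. We claim that its Shannon entropy satisfies

$$t\,H(Y)\le\sum_{j=1}^nH(Y_j). \tag{A1}$$

We use induction on the size of the support. A one-point support is trivial. Otherwise, regard the coordinates as linear functionals on the span of the differences of support points. The active coordinates are the nonzero functionals. By $(*)$, their number is at least $t$ times their rank.

Choose a minimal nonempty set $T$ of active coordinates with $|T|\ge t\operatorname{rank}T$. Then $|T|\ge2$, and deleting one element shows that $|T|-1<t\operatorname{rank}T$. Thus $|T|=t\operatorname{rank}T$, and every $T'\subseteq T$ satisfies $|T'|\le t\operatorname{rank}T'$.

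By the Rado–Horn theorem, $T$ splits into $t$ independent sets. Each must have size $\operatorname{rank}T$, so each spans the same space as $T$ and determines $Y_T$. Hence

$$t\,H(Y_T)\le\sum_{j\in T}H(Y_j).$$

Conditioning on $Y_T$ strictly reduces the support. The induction hypothesis gives

$$t\,H(Y\mid Y_T)\le\sum_{j\notin T}H(Y_j\mid Y_T)\le\sum_{j\notin T}H(Y_j).$$

Adding the last two inequalities proves Eq. (A1).

*Step 3.* Let $Y$ be uniform on a nonempty $N$-likely family $\mathcal G$ of equal weight, with measure $\pi$. Equation (A1) and Gibbs' inequality give

$$t\ln|\mathcal G|\le\sum_jH(Y_j)\le\mathbb E[-\ln\pi(Y)]\le\ln N.\qquad\square$$

### 3. Predicting one half of a set from the other

The next lemma shows that half of a random member of any family supplies a product measure under which the other half is likely. The idea that conditioning on random coordinates makes a distribution resemble a product is familiar from correlation rounding [24]. We need a form that holds with high probability and loses almost nothing in the exponent.

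**Lemma 5:** Let $\mathcal H$ be a nonempty family of subsets of $[n]$ of size $2a\ge2$, with $4^a|\mathcal H|\le K$. Put

$$N=3K\exp\!\big(4\sqrt{\ln n\,\ln K}\big).$$

Choose a uniform member of $\mathcal H$ and a uniform ordering $(x_1,\dots,x_a,y_1,\dots,y_a)$ of it. Let $B=\{y_1,\dots,y_a\}$. There is a product measure $\pi_x$, depending only on $x=(x_1,\dots,x_a)$, such that

$$\Pr[\pi_x(B)\ge1/N]\ge7/8 .$$

*Proof:* Let $A_i=\{x_1,\dots,x_i\}$ and $A=A_a$. For $j\notin A_{i-1}$ define

$$\lambda_i(j)=\max\Big\{\frac{\deg(A_{i-1}\cup\{j\})}{\deg A_{i-1}},\ \frac1n\Big\},\qquad c_i(j)=-\ln\lambda_i(j).$$

Then $0\le c_i(j)\le\ln n$. The degree ratios sum over $j$ to $2a-i+1$, and along $x$ their product telescopes. Hence

$$\sum_{j\notin A_{i-1}}\lambda_i(j)\le2a-i+2,\qquad\sum_{i=1}^ac_i(x_i)\le\ln|\mathcal H| . \tag{A2}$$

Consider

$$\Xi=\sum_{i=1}^a\big[c_i(y_i)-c_i(x_i)\big].$$

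Given the pairs $(x_l,y_l)$ with $l<i$, the function $c_i$ is fixed and the pair $(x_i,y_i)$ is exchangeable. The summands are therefore martingale differences, and $\mathbb E\,c_i(y_i)=\mathbb E\,c_i(x_i)$. The square of the $i$th summand is at most $[c_i(x_i)+c_i(y_i)]\ln n$. With Eq. (A2), this gives

$$\mathbb E\,\Xi^2\le2\ln n\,\ln K .$$

For $j\notin A$, put $\lambda(j)=\prod_i\lambda_i(j)^{1/a}$. Given $x$ and $B$, each $y_i$ is uniform on $B$, so

$$\mathbb E[\Xi\mid x,B]=-\ln\prod_{j\in B}\lambda(j)-\sum_ic_i(x_i).$$

Conditional expectation does not increase the second moment. By Chebyshev's inequality and Eq. (A2), with probability at least $7/8$,

$$\prod_{j\in B}\lambda(j)\ \ge\ |\mathcal H|^{-1}\exp\!\big(-4\sqrt{\ln n\,\ln K}\big). \tag{A3}$$

Let $\Lambda=\sum_{j\notin A}\lambda(j)$. Hölder's inequality, Eq. (A2) and the Stirling bound $(2a)!/a!\le\sqrt2\,(4a/e)^a$ give

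$$\Lambda^a\le\prod_{i=1}^a(2a-i+2)\le2\,\frac{(2a)!}{a!}\le3\Big(\frac{4a}e\Big)^a .$$

Define $\pi_x$ to exclude the elements of $A$ and to include each $j\notin A$ with odds $o_j=a\lambda(j)/\Lambda$. Since $\sum_jo_j=a$,

$$\pi_x(B)=\frac{\prod_{j\in B}o_j}{\prod_{j\notin A}(1+o_j)}\ \ge\ \Big(\frac a{e\Lambda}\Big)^a\prod_{j\in B}\lambda(j)\ \ge\ \frac1{3\cdot4^a}\prod_{j\in B}\lambda(j).$$

This is at least $1/N$ whenever Eq. (A3) holds. $\square$

### 4. Completion of the proof

Put $L=\ln(nk)$, so that $u^2=L\ln n$ and $\ln2\le\ln n\le u\le L$. Choose

$$K=\lceil ke^{24u}\rceil,\qquad t=\lceil8L/u\rceil,$$

and let $N$ be as in Lemma 5. Since $K\le nke^{24u}$, we have $K\le ke^{25u}$ and $\ln K\le25L$. It follows that

$$N\le Ke^{22u}\le ke^{47u},\qquad\ln N\le47L,\qquad N^{2/t}\le e^{12u}. \tag{A4}$$

Take the weights of Lemma 4 for these values of $N$ and $t$. Since $t\ln n\le9u$, we have $(2n^2)^t\le e^{27u}$. Thus $W\le4N(2n^2)^t\le ke^{76u}$, and $\omega_j\le n^2W\le ke^{78u}$, as required.

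Let $\mathcal J$ be nonempty with pattern rank at most $k$, and let $\mathcal F$ consist of its lightest members. By Lemma 4(i), they all have the same size. For a family $\mathcal H$ of sets of size $s$, put $\operatorname{vol}\mathcal H=2^s|\mathcal H|$. Suppose, for a contradiction, that $\operatorname{vol}\mathcal F>K$.

Passing to the link of a most frequent element lowers the set size by one and divides the volume by a factor between $2$ and $2n$. Repeating this step eventually gives the family $\{\emptyset\}$, of volume $1$. Stop at the first link $\mathcal H$ whose volume is at most $K$ and whose set size is even, say $2a$. Then

$$1\le\frac K{4n^2}<\operatorname{vol}\mathcal H\le K .$$

In particular $a\ge1$, so Lemma 5 applies to $\mathcal H$.

Draw $x$, $A$ and $B$ as in that lemma. Given $x$, the set $B$ is uniform on the link $\mathcal H_A$, which consists of $\deg A$ sets of equal weight. By Lemma 4(ii), at most $N^{1/t}$ of them have $\pi_x$-probability at least $1/N$. The event that both $\deg A>8N^{1/t}$ and $\pi_x(B)\ge1/N$ therefore has probability at most $1/8$. Together with Lemma 5, this gives

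$$\Pr\big[\deg A>8N^{1/t}\big]\le\tfrac14 .$$

By symmetry, the same bound holds for $\deg B$.

The pair $(A,B)$ is uniform on the splits of $\mathcal H$ into two halves of size $a$. The number of these splits is

$$\binom{2a}a|\mathcal H|\ \ge\ \frac{4^a|\mathcal H|}{2a}\ \ge\ \frac{\operatorname{vol}\mathcal H}n .$$

At least half of them have both degrees at most $8N^{1/t}$. Lemma 3 now gives

$$k\ \ge\ \frac{\operatorname{vol}\mathcal H}{128\,n\,N^{2/t}}\ >\ \frac K{512\,n^3N^{2/t}}\ \ge\ Ke^{-24u}\ \ge\ k,$$

where we used Eq. (A4) and $512n^3\le n^{12}\le e^{12u}$. This is a contradiction. Hence $\sum_{J\in\mathcal F}2^{|J|}=\operatorname{vol}\mathcal F\le K$. $\square$

## References

[1] C. H. Baldwin, I. H. Deutsch, and A. Kalev, Phys. Rev. A **93**, 052105 (2016); arXiv:1605.02109.

[2] T. Heinosaari, L. Mazzarella, and M. M. Wolf, Commun. Math. Phys. **318**, 355 (2013).

[3] J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz, and B. Zeng, Phys. Rev. A **88**, 012109 (2013).

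[4] C. Carmeli, T. Heinosaari, J. Schultz, and A. Toigo, J. Phys. A **47**, 075302 (2014).

[5] M. Kech and M. M. Wolf, arXiv:1507.00903 (2015).

[6] C. Carmeli, T. Heinosaari, M. Kech, J. Schultz, and A. Toigo, Europhys. Lett. **115**, 30001 (2016).

[7] Y.-K. Liu, Adv. Neural Inf. Process. Syst. **24**, 1638 (2011).

[8] A. Kalev, R. L. Kosut, and I. H. Deutsch, npj Quantum Inf. **1**, 15018 (2015).

[9] C. Carmeli, T. Heinosaari, J. Schultz, and A. Toigo, arXiv:1504.01590 (2015).

[10] X. Ma *et al.*, Phys. Rev. A **93**, 032140 (2016).

[11] F. Verdeil and Y. Deville, arXiv:2208.04013 (2022).

[12] V. Gonzalez Avella *et al.*, arXiv:2510.16117 (2025).

[13] H.-Y. Huang, J. Preskill, and M. Soleimanifar, arXiv:2404.07281 (2024).

[14] A. Coladangelo, J. Li, and J. Slote, arXiv:2607.27184 (2026).

[15] M. Kech, arXiv:1511.01433 (2015).

[16] M. Gupta, W. He, and R. O'Donnell, arXiv:2506.11355 (2025).

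[17] I. R. Shafarevich, *Basic Algebraic Geometry 1* (Springer), Chap. I, Sec. 5.

[18] D. Augot, A. Couvreur, J. Lavauzelle, and A. Neri, arXiv:2006.14489 (2020).

[19] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, Combinatorica **7**, 105 (1987).

[20] M. Agrawal, R. Gurjar, A. Korwar, and N. Saxena, SIAM J. Comput. **44**, 669 (2015).

[21] M. Ben-Or and P. Tiwari, in *Proceedings of the 20th ACM Symposium on Theory of Computing* (1988), p. 301.

[22] M. A. Forbes, S. Ghosh, and N. Saxena, "Towards blackbox identity testing of log-variate circuits," in *Proceedings of ICALP* (2018).

[23] A. Horn, J. London Math. Soc. **30**, 494 (1955); R. Rado, J. London Math. Soc. **37**, 351 (1962).

[24] P. Raghavendra and N. Tan, in *Proceedings of the 23rd ACM–SIAM Symposium on Discrete Algorithms* (2012), p. 373.
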